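# A Short Convergence Proof for the Truncated Newton Method with Nonmonotone Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence theorem for the nonmonotone truncated Newton method of Grippo, Lampariello, and Lucidi. The objective function is twice continuously differentiable and has a compact initial level set. Unless the method reaches a stationary point in finitely many steps, all limit points are stationary, none is a local maximum, and the iterates converge if the level set contains finitely many stationary points. All three assertions are derived from one inequality. It is obtained by adding to the function value a partial sum of squared gradient norms, shifted forward by the length of the memory.

**Key Words.** Unconstrained optimization, nonmonotone line search, truncated Newton methods, global convergence.

## 1. Introduction

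Consider the problem of minimizing $f:\mathbb R^n\to\mathbb R$, with gradient $g$ and Hessian $H$, by an iteration

$$x_{k+1}=x_k+\alpha_kd_k .$$

We write $f_k,g_k,H_k$ for the values at $x_k$. Norms are Euclidean and arithmetic is exact. Except in Remark 2.1, we assume that

$$f\in C^2(\mathbb R^n),\qquad \Omega_0=\{x:f(x)\le f_0\}\ \text{ is compact}. \tag{1}$$

In the method of Grippo, Lampariello, and Lucidi (Ref. 1), the direction $d_k$ comes from a truncated conjugate gradient iteration, adapted from Ref. 2 so that it continues through negative curvature. The stepsize comes from the rule of Ref. 3, which compares a trial value with the largest of up to $M+1$ recent values. The main result of Ref. 1 is the global convergence of this method. It combines a theorem on the line search with a theorem on the directions, and both are proved here.

The difficulty is that the decreases required by the line search do not telescope. Ref. 3 overcomes this by a backward induction from the indices at which the reference values are attained. That argument is still used in recent, more general nonsmooth settings (Ref. 4, Proposition 4.1; Ref. 5, Lemma 3.7). The simplest earlier proof of stationarity known to me is that of Dai (Ref. 6), who groups the iterations into blocks and uses a bound $\|g_{k+1}\|\le K\|g_k\|$.

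The proof below borrows Dai's bound but applies it before any summation. The decrease at step $k$ then pays for all of $\|g_k\|^2,\ldots,\|g_{k+M}\|^2$, which compensates for a reference value up to $M$ steps old. Two other ideas are related. Cartis, Sampaio, and Toint (Ref. 7) obtain complexity bounds by tracing each iterate back to its reference iterate. Ding, Tran, and Vicente (Ref. 8) correct the stored function values to build a merit function for nonmonotone direct search.

The simplification claimed here concerns the line search theorem. The estimates for the directions are the usual consequences of the identities of Hestenes and Stiefel (Ref. 9), and are derived in full so that no earlier lemma is needed.

## 2. Algorithms and Convergence

We begin with the stepsize rule.

**Nonmonotone Line Search Algorithm (NL)**

Data. Constants $a>0$ and $\sigma,\gamma\in(0,1)$, an integer $M\ge0$, and integers $m(k)$ with $0\le m(k)\le\min[k,M]$.

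Step 1. Set $\alpha=a$.

Step 2. Stop with $\alpha_k=\alpha$ if

$$f(x_k+\alpha d_k)\le\max_{0\le j\le m(k)}f_{k-j}+\gamma\alpha g_k^Td_k. \tag{2}$$

Otherwise, replace $\alpha$ by $\sigma\alpha$ and repeat this step.

Let

$$W_k=\{j:\max[0,k-M]\le j\le k\},\qquad R_k=\max_{j\in W_k}f_j .$$

The maximum in (2) lies between $f_k$ and $R_k$, and nothing else about it will be used. The following lemma on real sequences takes the place of telescoping.

**Lemma 2.1.** Suppose that $w_k\ge0$ and

$$f_{k+1}+w_k+\cdots+w_{k+M}\le R_k,\qquad k\ge0. \tag{3}$$

Then every finite limit point $\bar f$ of $\{f_k\}$ satisfies

$$\bar f+\sum_{i\ge l+M}w_i\le R_l,\qquad l\ge0.$$

**Proof.** Fix $l$ and put $S_k=\sum_{l+M\le i<k}w_i$. We show by induction that $f_k+S_{k+M}\le R_l$ for all $k\ge\min W_l$. This holds for $k\in W_l$, where the sum is empty. For $k\ge l$, choose $j\in W_k$ with $f_j=R_k$. By (3), the inequality $k\le j+M$, and the induction hypothesis,

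$$f_{k+1}+S_{k+1+M}\le f_j+S_k\le f_j+S_{j+M}\le R_l .$$

Now let $k\to\infty$ along a subsequence on which $f_k\to\bar f$. □

**Theorem 2.1.** Assume (1), and let $\alpha_k$ be given by Algorithm NL. Suppose that there are $c_1,c_2>0$ such that, whenever $x_k\in\Omega_0$,

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|. \tag{4}$$

Then every line search terminates and all iterates lie in $\Omega_0$. If $g_k\ne0$ for all $k$, then:

(a) $g_k\to0$, so that every limit point of $\{x_k\}$ is stationary;

(b) no limit point is a local maximum of $f$;

(c) if $\Omega_0$ contains finitely many stationary points, $\{x_k\}$ converges.

**Proof.** Take a closed ball $B$ containing all points $x+v$ with $x\in\Omega_0$ and $\|v\|\le ac_2\|g(x)\|$. Let $L>0$ bound $\|H\|$ on $B$. If $x_0,\ldots,x_k\in\Omega_0$, then

$$\|g(x_k+td_k)-g_k\|\le Lc_2t\|g_k\|,\qquad 0\le t\le a. \tag{5}$$

For such $t$, the mean value theorem and (4) give

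$$f(x_k+td_k)-f_k-\gamma tg_k^Td_k\le t\,[Lc_2^2t-(1-\gamma)c_1]\,\|g_k\|^2 .$$

Thus any trial step not exceeding $\tau=(1-\gamma)c_1/(Lc_2^2)$ is accepted, and the search ends with $\alpha_k\ge\min[a,\sigma\tau]$. Set $\mu=\gamma c_1\min[a,\sigma\tau]$ and $K=1+aLc_2$. From (2) and (5),

$$f_{k+1}+\mu\|g_k\|^2\le R_k,\qquad \|g_{k+1}\|\le K\|g_k\|. \tag{6}$$

In particular $x_{k+1}\in\Omega_0$, so (6) holds for all $k$.

By (6), condition (3) is satisfied with

$$w_k=\nu\|g_k\|^2,\qquad \nu=\mu/(1+K^2+\cdots+K^{2M}).$$

Let $\bar x$ be any limit point of $\{x_k\}$; one exists by compactness. Lemma 2.1 yields

$$\boxed{\,f(\bar x)+\nu\sum_{i\ge l+M}\|g_i\|^2\le R_l,\qquad l\ge0.\,} \tag{7}$$

(a) The series in (7) is finite, so $g_k\to0$. By (4), also $x_{k+1}-x_k\to0$.

(b) The series in (7) is positive, so each $W_l$ contains an index $j(l)$ with $f_{j(l)}>f(\bar x)$. Let $x_l\to\bar x$ along a subsequence. Since $|l-j(l)|\le M$ and the steps tend to zero, $x_{j(l)}\to\bar x$ along it too. Hence $\bar x$ is not a local maximum.

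(c) This is Ostrowski's argument (Ref. 10). By (a), there are finitely many limit points. Choose $\rho>0$ so that distinct ones are more than $3\rho$ apart. For large $k$, the point $x_k$ is within $\rho$ of some limit point, by compactness, and $\|x_{k+1}-x_k\|<\rho$. That limit point therefore no longer changes with $k$. It is the only one, and the bounded sequence converges to it. □

**Remark 2.1.** Although Newton's method does not need this, the same lemma proves Theorem 2.1 for $f\in C^1$ with $\Omega_0$ compact. Let $\omega$ be the modulus of continuity of $g$ on $B$. The right side of (5) becomes $\omega(c_2t\|g_k\|)$, and a trial step $t$ is accepted if

$$c_2\,\omega(c_2t\|g_k\|)\le(1-\gamma)c_1\|g_k\|.$$

So the searches terminate and the iterates stay in $\Omega_0$. Moreover, $\Delta_k=-\gamma\alpha_kg_k^Td_k$ is bounded away from zero on any set of indices on which $\|g_k\|$ is.

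Suppose that no $g_k$ vanishes, and let $k(i)$ minimize $\Delta_k$ over $k\in W_i$. The positive numbers $w_i=\Delta_{k(i)}/(M+1)$ satisfy (3), because $k\in W_i$ for $k\le i\le k+M$. Lemma 2.1 gives $R_l>f(\bar x)$ and $\Delta_{k(i)}\to0$, whence $g_{k(i)}\to0$. At most $M$ applications of $\|g_{k+1}\|\le\|g_k\|+\omega(ac_2\|g_k\|)$ then give $g_i\to0$. The rest of the proof is unchanged.

We turn to the directions. Here the index $k$ is dropped, so that $g\ne0$ is a vector and $H$ is a symmetric matrix.

**Truncated Newton Algorithm (TN)**

Data. $g$, $H$, and positive numbers $\eta,\varepsilon,c$.

Step 1. Set $i=0$, $p_0=q_0=0$, and $r_0=s_0=-g$.

Step 2. If $|s_i^THs_i|\le\varepsilon\|s_i\|^2$, stop, with $d=-g$ if $i=0$ and $d=q_i$ if $i>0$.

Step 3. With $\lambda_i=s_i^Tr_i/s_i^THs_i$, set

$$p_{i+1}=p_i+\lambda_is_i,\qquad q_{i+1}=q_i+\operatorname{sgn}(s_i^THs_i)\lambda_is_i,\qquad r_{i+1}=r_i-\lambda_iHs_i,$$

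and increase $i$ by one. If now $\|r_i\|>\eta\|g\|$, set

$$s_i=r_i+(\|r_i\|^2/\|r_{i-1}\|^2)\,s_{i-1}$$

and return to Step 2.

Step 4. If $|g^Tp_i|\ge c\|g\|^2$, stop with $d=\pm p_i$, choosing the sign so that $g^Td<0$. Otherwise, stop with $d=q_i$.

The vector $q_i$ stands for the modified direction $d_i^P+d_i^N$ of Ref. 1, in which the steps along negative curvature are reversed.

**Theorem 2.2.** Let $g\neq0$, and let $H$ be symmetric with $\|H\|\le\Lambda$, where $\Lambda>0$. Then:

(a) Algorithm TN stops after at most $n$ executions of Step 3;

(b) all vectors $p_i,q_i$ have norm at most $(n/\varepsilon)\|g\|$, and $g^Tq_i\le-\|g\|^2/\Lambda$ for $i\ge1$;

(c) the output satisfies (4) with $c_1=\min[1,c,1/\Lambda]$ and $c_2=\max[1,n/\varepsilon]$;

(d) if all eigenvalues of $H$ exceed $\varepsilon$, then $\|Hd+g\|\le\eta\|g\|$.

**Proof.** (a) Whenever $s_i$ is defined, $r_0,\ldots,r_i$ are nonzero and the recursion gives

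$$s_i=\|r_i\|^2\sum_{j\le i}r_j/\|r_j\|^2 .$$

Hence $s_0,\ldots,s_i$ and $r_0,\ldots,r_i$ span the same space. Suppose inductively that $r_0,\ldots,r_i$ are mutually orthogonal. Then

$$s_i^Tr_j=\|r_i\|^2>0,\qquad j\le i. \tag{8}$$

For $j<i$, the same relation at index $j$ shows that $\lambda_j\ne0$, and so

$$s_i^THs_j=s_i^T(r_j-r_{j+1})/\lambda_j=0.$$

Thus both $r_i$ and $Hs_i$ are orthogonal to $s_0,\ldots,s_{i-1}$, and so is $r_{i+1}$, if it is computed. It is also orthogonal to $s_i$, by the choice of $\lambda_i$. This completes the induction. Since $\mathbb R^n$ contains at most $n$ mutually orthogonal nonzero vectors, (a) follows.

(b) By (8), $s_j^Tr_j=s_j^Tr_0=-g^Ts_j$. Therefore

$$q_i=\sum_{j<i}u_j,\qquad p_i=\sum_{j<i}\pm u_j,\qquad\text{where } u_j=-\frac{g^Ts_j}{|s_j^THs_j|}\,s_j .$$

Each $s_j$ in these sums has $|s_j^THs_j|>\varepsilon\|s_j\|^2$, so $\|u_j\|\le\|g\|/\varepsilon$. Also $g^Tu_j\le0$ for every $j$, and

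$$g^Tu_0=-\|g\|^4/|g^THg|\le-\|g\|^2/\Lambda.$$

Summation gives (b).

(c) The output is $-g$, or $q_i$ with $i\ge1$, or $\pm p_i$ with $g^Td\le-c\|g\|^2$. Thus (c) follows from (b).

(d) In this case Step 2 never stops the algorithm, and $q_i=p_i$. By (b), Step 4 returns $d=p_i$, and $Hp_i+g=-r_i$. □

**Remark 2.2.** The text of Ref. 1 available to me begins near the end of the proof of its Theorem 2.2. Algorithms NL and TN and the two theorems have therefore been restated from the remaining text and from my recollection of Refs. 1 and 3; compare also Ref. 11, Section 3. The proof of (4) does not depend on the details of the exit rules. It covers any rule that returns one of the three kinds of vector listed in the proof of (c).

The method of Ref. 1 combines the two procedures.

**Truncated Newton Algorithm with Nonmonotone Line Search (TNNL)**

Data. $x_0$, $\delta\ge0$, $\theta>0$, integers $M\ge0$ and $N\ge1$, and the parameters $\sigma,\gamma,\varepsilon,c$. The following steps are performed for $k=0,1,\ldots$.

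Step 1. Stop if $\|g_k\|\le\delta$.

Step 2. Obtain $d_k$ from Algorithm TN, applied to $g_k$ and $H_k$ with $\eta_k=\min[\theta/\max(k,1),\|g_k\|]$.

Step 3. Take $m(k)=0$ if $k<N$ or $d_k=-g_k$, and $m(k)=\min[m(k-1)+1,M]$ otherwise. Obtain $\alpha_k$ from Algorithm NL with $a=1$, and set $x_{k+1}=x_k+\alpha_kd_k$.

**Theorem 2.3.** Under (1), Algorithm TNNL is well defined and its iterates lie in $\Omega_0$. For $\delta>0$, it stops after finitely many iterations. For $\delta=0$, it either stops at a stationary point or generates a sequence with properties (a), (b), and (c) of Theorem 2.1.

If, in the last case, $x_k\to x^*$, all eigenvalues of $H(x^*)$ exceed $\varepsilon$, and $\gamma<1/2$, then the convergence is Q-superlinear.

**Proof.** Let $\Lambda>0$ bound $\|H\|$ on $\Omega_0$. Theorem 2.2 gives (4) with constants independent of $k$, so Theorem 2.1 applies. An infinite run has $g_k\to0$, which is impossible when $\delta>0$.

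The rate follows by the usual argument for inexact Newton methods (Refs. 2 and 12). Since $\eta_k\to0$, Theorem 2.2(d) gives $H_kd_k+g_k=o(\|g_k\|)$. By Taylor's formula and (4),

$$f(x_k+d_k)-f_k-\gamma g_k^Td_k=(\tfrac12-\gamma)\,g_k^Td_k+o(\|g_k\|^2)<0$$

for large $k$. Hence eventually $\alpha_k=1$, and

$$g_{k+1}=g_k+H_kd_k+o(\|d_k\|)=o(\|g_k\|).$$

As $g(x^*)=0$ and $H(x^*)$ is nonsingular, $\|g(x)\|$ lies between two positive multiples of $\|x-x^*\|$ near $x^*$. Thus $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. □

## 3. Comparison with Earlier Proofs

The proof in Ref. 3 first shows that the reference values decrease to a limit. It then carries two limit relations, one for the steps and one for the function values, backward from the maximizing indices. After deducing that all steps vanish, it proves stationarity by distinguishing subsequences according to whether the stepsizes tend to zero. A further argument on the reference values excludes local maxima.

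Dai's proof (Ref. 6) rests on the two elementary estimates (6), as the present one does. It establishes an inequality between the maxima over consecutive blocks, sums over the blocks to obtain one small gradient in each, and transfers this information to the other indices. This gives stationarity. To exclude local maxima, one must still compare the block maxima with the value at a limit point.

Here the one-line induction of Lemma 2.1 replaces all these stages. No blocks are formed, and neither $\{R_k\}$ nor $\{f_k\}$ has to be shown monotone or convergent. Stationarity holds because the series in (7) is finite, and local maxima are excluded because it is positive. Square summability of the gradients can also be extracted from Dai's estimates and is not claimed as a new fact.

## 4. Conclusions

Under assumption (1), the convergence theorem of Ref. 1 has been proved with all three of its assertions, using only elementary calculus and linear algebra. Two further points emerge from the proof.

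(i) Global convergence requires only that the reference value lie between $f_k$ and $R_k$. The restriction $m(k)\le m(k-1)+1$, which makes the reference values monotone in Ref. 3, is not used.

(ii) For $M=0$, inequality (7) is the familiar telescoped estimate for Armijo's rule. A memory of length $M$ only shifts the start of the sum by $M$ places and reduces the constant from $\mu$ to $\nu$.
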